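# Frank-Wolfe with Subsampling Oracle: A Linear Rate Independent of the Sampling Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Randomized Away-steps Frank-Wolfe algorithm (RAFW), whose linear oracle sees only the active atoms and a random fraction $\eta$ of the atomic set. Kerdreux, Pedregosa and d'Aspremont proved that it converges linearly at rate $\eta^2\rho_f$, where $\rho_f$ is the rate of the deterministic method. We improve their bound to $\eta\rho_f$. We then show that, after a random delay of finite expectation, the rate does not depend on $\eta$ at all: for twice continuously differentiable objectives it is at least $\rho_f/80$, even if one atom is sampled per iteration. The algorithm is unchanged and strict complementarity is not assumed. The delay becomes polynomial when the pyramidal width in the rate is replaced by the least width of a subset of atoms. Without this replacement, we prove that the exponent in $\eta\rho_f$ is optimal for any polynomial delay. On the $\ell_1$ ball with a $k$-sparse boundary solution there is no delay, and sampling a fraction $1/k$ of the atoms at most doubles our iteration bound.

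## 1 Introduction

Consider the problem
$$\min_{x\in\mathcal M} f(x),\qquad \mathcal M=\operatorname{conv}(\mathcal A),\tag{OPT}$$
where $f:\mathbb R^d\to\mathbb R$ is convex and differentiable, and $\mathcal A$ consists of the $n\ge2$ vertices, or *atoms*, of a polytope. Frank-Wolfe (FW) methods access $\mathcal M$ through a linear minimization oracle (LMO) over $\mathcal A$. For smooth strongly convex $f$, the Away-steps variant (AFW) multiplies the suboptimality $h(x)=f(x)-\min_{\mathcal M}f$ by at most $1-\rho_f$ in about half of its iterations or more. Here $\rho_f$ is an affine invariant inverse condition number [13].

Scanning all atoms at each iteration is expensive when $n$ is large. The RAFW algorithm of Kerdreux, Pedregosa and d'Aspremont [12] scans only the active atoms and $p$ random ones. With $\eta=p/n$ and $n_0$ initially active atoms, their main result [12, Theorem 3.1] is
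$$\mathbb E[h(x_{T+1})]\le(1-\eta^2\rho_f)^{\max\{0,\lfloor (T-n_0)/2\rfloor\}}h(x_0).\tag{1}$$
This bound asks for $\eta^{-2}$ times more iterations, while the oracle is at best $\eta^{-1}$ times cheaper. Yet in their synthetic lasso experiment RAFW needs no more iterations than AFW. What is the true dependence of the rate on $\eta$? Does the rate need to depend on $\eta$ at all?

**Outline and main contribution.** We answer both questions with bounds of the form
$$h(x_T)\le(1-\bar\rho)^{(T-n_0)/2-N}\,h(x_0)\qquad\text{for all }T\ge0.\tag{2}$$
The *delay* $N$ is a random variable that does not depend on $T$. Our main result is that (2) holds with $\mathbb E[N]<\infty$ and with $\bar\rho$ independent of $\eta$. Subsampling therefore costs an additive number of iterations, which does not grow with the target accuracy.

- §2 replaces $\eta^2$ by $\eta$ in (1) and proves (2) with $\bar\rho=\rho_f/80$ for $C^2$ objectives. It also proves (2) with a polynomial delay and a different rate, still independent of $\eta$.
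- §3 shows that on general polytopes no rate $\eta^a\rho_f^b$ with $a<1$ holds after a polynomial delay.
- §4 gives a bound without delay for the lasso and the simplex, in which $1/\eta$ is added to the sparsity of the solution instead of multiplying it.

### 1.1 Related work

Away steps were analyzed by Guélat and Marcotte [9]. We use the global rate of Lacoste-Julien and Jaggi [13], and the description of its geometric constant by Peña and Rodríguez [16]. Measuring distances in the $\ell_1$ norm on the weights, as we do, also appears in Gutman and Peña [10].

To our knowledge, (1) is the best published rate for RAFW. For plain FW, a slowdown by $1/\eta$ is obtained in [11, §3.6] and [12]. Mazumder and Wang [14] prove linear convergence of a different method, which cycles through all vertices. Poirion, Pokutta and Takeda [17] minimize over random affine sections. Their rates scale with the sampled fraction of the dimension, and their assumptions exclude polytopes.

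Several works analyze a second phase of AFW. Garber [7] does so under strict complementarity. The closest to ours is that of Diakonikolas, Carderera and Pokutta [3], who observe that within a critical radius of the solution, the hull of the active set contains the solution. This observation would give RAFW some eventual rate independent of $\eta$, with two limitations. First, that rate depends on the shape of the active set, which may be far worse conditioned than $\mathcal M$ (see §3; the failure of monotonicity of the pyramidal width is due to Zhao [19]). Second, the critical radius depends on the position of the solution and can be arbitrarily small. Theorem 2.2 removes the first limitation and Theorem 2.3 the second.

Our proofs show that a sufficiently large weight never returns to zero. This adapts the variable-fixing idea of Tardos [18]; Fujishige, Kitahara and Végh [6] use related proximity arguments for minimum-norm points. We also use the classical Łojasiewicz argument for bounding the length of a trajectory [1]. The proof in §4 combines the use of sparsity by Garber and Meshi [8] with the averaging argument of randomized coordinate descent [15]. Lazy oracles [2] are another way to reduce the cost of the LMO, and are not considered here.

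**Notation.** We write $x^*$ for a solution of (OPT), $h_t=h(x_t)$ and $r_t=-\nabla f(x_t)$. The norm $\|\cdot\|$ is Euclidean and $D$ is the diameter of $\mathcal M$. When $f$ is $L$-smooth and $m$-strongly convex, $\kappa=L/m$.

## 2 Randomized Away-steps Frank-Wolfe

Like the original method of Frank and Wolfe [5], RAFW keeps its iterate as a convex combination $x_t=\sum_a\alpha^t_a\,a$. The *active set* $\mathcal S_t$ is the support of $\alpha^t$, and $n_0=|\mathcal S_0|$.

> **Algorithm 1 (RAFW [12]).** For $t=0,1,\dots$
> 1. Draw a uniform subset $\mathcal A_t\subseteq\mathcal A\setminus\mathcal S_t$ of size $\min\{p,n-|\mathcal S_t|\}$.
> 2. Let $s_t$ maximize $\langle r_t,\cdot\rangle$ over $\mathcal S_t\cup\mathcal A_t$, and let $v_t$ minimize it over $\mathcal S_t$.
> 3. If $\langle r_t,s_t-x_t\rangle\ge\langle r_t,x_t-v_t\rangle$, set $d_t=s_t-x_t$ and $\gamma_{\max}=1$ (FW step). Otherwise set $d_t=x_t-v_t$ and $\gamma_{\max}=\alpha^t_{v_t}/(1-\alpha^t_{v_t})$ (away step).
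> 4. Let $\gamma_t$ minimize $f(x_t+\gamma d_t)$ over $[0,\gamma_{\max}]$, and set $x_{t+1}=x_t+\gamma_td_t$.

Ties between atoms are broken by a fixed order, and the line search returns the smallest minimizer.

**Updating the support.** Let $\mathbf 1_a$ be the unit mass at $a$. A FW step sets $\alpha^{t+1}=\alpha^t+\gamma_t(\mathbf 1_{s_t}-\alpha^t)$, and an away step sets $\alpha^{t+1}=\alpha^t+\gamma_t(\alpha^t-\mathbf 1_{v_t})$. An away step with $\gamma_t=\gamma_{\max}<1$ is called *bad*. All other steps are *good*.

### 2.1 Analysis

We use the local, sampled and full pairwise gaps,
$$\ell_t=\max_{a\in\mathcal S_t}\langle r_t,a-v_t\rangle\ \le\ g_t=\langle r_t,s_t-v_t\rangle\ \le\ \tilde g_t=\max_{a\in\mathcal A}\langle r_t,a-v_t\rangle .$$
The away curvature $C=C_f^A$ is the least constant such that
$$f(x+\gamma(y-z))\le f(x)+\gamma\langle\nabla f(x),y-z\rangle+\tfrac C2\gamma^2\qquad(x,y,z\in\mathcal M,\ \gamma\in[0,1]).\tag{3}$$
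Let $\mu=\mu_f^A$ be the geometric strong convexity constant of [13], and let $\rho_f=\mu/(4C)$. We need only the following facts about $\mu$. For any weights $\alpha^t$,
$$h_t\le\tilde g_t^2/(2\mu),\qquad\text{and}\qquad\mu\le C\tag{4}$$
[13, Eq. (28) and Remark 7]. If $f$ is $L$-smooth and $m$-strongly convex, then
$$\mu\ge m\delta^2,\qquad C\le LD^2,\tag{5}$$
where $\delta$ is the pyramidal width [13, Theorem 6]. By [16], $\delta$ is the least distance between a nonempty proper face of $\mathcal M$ and the hull of the atoms outside that face.

We first sharpen (1) under its own assumptions.

**Theorem 2.1.** *If $C_f^A<\infty$ and $\mu_f^A>0$, then for all $T\ge0$,*
$$\mathbb E[h(x_T)]\le(1-\eta\rho_f)^{(T-n_0)/2}\,h(x_0).$$

**Proof.** See Appendix A. ∎

The next theorem is our main result.

**Theorem 2.2.** *Let $f$ be $L$-smooth and $m$-strongly convex. Set $\bar\rho=\rho_f/80$ if $f$ is twice continuously differentiable, and $\bar\rho=\rho_f/(80\kappa)$ otherwise. For every $p\ge1$ and every initialization, RAFW satisfies (2) with a delay $N$ such that $\mathbb E[N]<\infty$. In particular, almost surely,*
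$$\limsup_{T\to\infty}h(x_T)^{2/T}\le1-\bar\rho .$$

**Proof.** See Appendix B. ∎

**Proof sketch.** The *first part* calls an iteration slow if its local gap $\ell_t$ is small. A good step that is not slow contracts $h$ by $1-\bar\rho$, whatever the sample.

The *second part* considers a slow iteration followed by $K$ samples that all contain a best atom. This has probability at least $\eta^K$. Such a run removes almost all of $h_t$ while moving the weights by only $O(\sqrt{h_t/\mu})$. Since $\ell_t$ is small, so short a move cannot achieve this inside $\mathcal S_t$. Mass of order $\sqrt{h_t}$ must therefore lie on new atoms.

The *last part* shows that, with probability at least $1/2$, all later steps together move less mass than this. One of the new atoms then stays active forever. This can happen to at most $n$ atoms, which bounds the expected number of slow iterations. ∎

The resulting bound on $\mathbb E[N]$ is very large, and §3 shows that it cannot be made polynomial. A polynomial delay is possible with another geometric constant. Define the least relative width of a subset of atoms, and the corresponding rate, by
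$$w=\min_{\mathcal S\subseteq\mathcal A,\ |\mathcal S|\ge2}\ \ \min_{e\in\operatorname{span}(\mathcal S-\mathcal S),\ \|e\|=1}\ \ \max_{a,b\in\mathcal S}\langle e,a-b\rangle>0,\qquad\rho_w=\frac m{4L}\Big(\frac wD\Big)^2 .$$

**Theorem 2.3.** *Let $f$ be $L$-smooth and $m$-strongly convex. Let $d^*$ be the dimension of the smallest face containing $x^*$, and let $H=\max\{C_f^A,h(x_0)\}$. Then RAFW satisfies (2) with $\bar\rho=\rho_w/2$ and*
$$\mathbb E[N]\le\frac{24(d^*+1)}{\eta\rho_f}\,\log\frac{200\,nH}{m\delta^2}.$$

**Proof.** See Appendix B. ∎

**Comparison with deterministic convergence rates.** The bound of [13] for AFW is about $(2/\rho_f)\log(h_0/\epsilon)$ iterations to reach accuracy $\epsilon<h_0$. The bound (1) multiplies this by $\eta^{-2}$, and Theorem 2.1 by $\eta^{-1}$. Under (2), the expected number of iterations is at most
$$\frac2{\bar\rho}\log\frac{h_0}\epsilon+2\,\mathbb E[N]+n_0+1 .$$
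For $C^2$ objectives, the leading term as $\epsilon\to0$ is thus within an absolute constant of the deterministic bound. Each iteration examines at most $|\mathcal S_t|+p$ atoms instead of $n$.

**Beyond strong convexity.** Let $f(x)=\varphi(Bx)+\langle b,x\rangle$, where $B$ is any matrix and $\varphi$ is $L$-smooth and $m$-strongly convex. The first inequality of (4) then holds with a constant $\mu=\tilde\mu_f>0$ [13, Lemma 9 and proof of Theorem 11]. In this setting we take $C=\max\{C_f^A,\tilde\mu_f\}$ and $\tilde\rho_f=\tilde\mu_f/(4C)$. The following improves [12, Theorem 3.2].

**Theorem 2.4.** *For such $f$, Theorems 2.1 and 2.2 hold with $\tilde\rho_f$ in place of $\rho_f$. Here $\kappa$ and the differentiability condition refer to $\varphi$.*

**Proof.** See the end of Appendix B. ∎

## 3 Lower bound

Theorem 2.1 has no delay but loses a factor $\eta$. Theorem 2.2 removes that factor after a long delay. On general polytopes this trade-off is unavoidable.

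**Theorem 3.1.** *Fix $\varepsilon\in(0,1/2)$ and $J\ge1$. There is $c>0$ such that, for infinitely many $n$, some instance with $n$ atoms in dimension $O(\log n)$ has the following properties. The objective is $C^\infty$, $\kappa\le3$, $\rho_f\ge c/\log^3n$ and $n_0=4$. With probability tending to one as $n\to\infty$, RAFW with $p=1$ satisfies*
$$h(x_T)\ge c\,\exp\big(-\eta^{1-\varepsilon}T/c\big)\,h(x_0)>0\qquad\text{for all }T\le\eta^{-J}.$$

**Proof.** See Appendix C. ∎

**Proof sketch.** The four initial atoms form a thin tetrahedron around $x^*$, on which progress is slow. The polytope is well conditioned thanks to other atoms, but these help only when many of them are active together. The objective makes the algorithm drop them before enough have been sampled. ∎

Suppose (2) holds on these instances with $\bar\rho\ge\eta^{1-2\varepsilon}$. Taking $T=\lfloor n^J\rfloor$ gives $N\ge n^J/3$ with probability tending to one. Since $\varepsilon$ and $J$ are arbitrary, no rate of order $\eta^a\rho_f^b$ with $a<1$ holds with expected delay polynomial in $n$ and $1/\rho_f$. In particular, $w$ cannot be replaced by $\delta$ in Theorem 2.3. The same choice of $T$ shows that the exponent of $\eta$ in Theorem 2.1 is optimal.

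## 4 Applications

### 4.1 Lasso problem

Let $\mathcal M$ be the unit $\ell_1$ ball, the setting of the randomized FW method of Frandi et al. [4], or the probability simplex.

On these domains $w\ge1/\sqrt d$. Indeed, a unit vector $e\in\operatorname{span}(\mathcal S-\mathcal S)$ has $|\langle e,a\rangle|\ge1/\sqrt d$ for some $a\in\mathcal S$. Moreover, zero lies between the extreme values of $\langle e,\cdot\rangle$ on $\mathcal S$, because either $\mathcal S$ contains two opposite atoms or these values sum to zero.

The pyramidal width of both domains is also of order $1/\sqrt d$ [16]. So Theorem 2.3 recovers the usual deterministic rate $\Omega(1/(\kappa d))$ after a polynomial delay. Here we can also give a bound with no delay.

**Theorem 4.1.** *Let $\mathcal M$ be as above and let $f$ be convex and $L$-smooth. Suppose that $x^*$ has $k$ nonzero entries, that $\|x^*\|_1=1$, and that $h(x)\ge\frac m2\|x-x^*\|^2$ on $\mathcal M$ for some $m\in(0,L]$. Then*
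$$\mathbb E[h(x_T)]\le\Big(1-\frac m{64L\,(k-1+1/\eta)}\Big)^{(T-n_0)/2}h(x_0).$$

**Proof.** See the end of Appendix A. ∎

For $\eta\ge1/k$, this rate is at least half its value at $\eta=1$. With one sampled atom per iteration it is at least $m/(192Ld)$, whereas (1) and (5) give a rate of order $m/(Ld^3)$.

## 5 Conclusion and future work

We have determined how the linear rate of RAFW depends on the sampling ratio. In terms of $\rho_f$, the exponent of $\eta$ is one if the delay must be polynomial, and zero otherwise.

We do not know whether the factor $\kappa$ in Theorem 2.2 is needed for objectives that are not $C^2$. Nor have we shown that the delay in Theorem 2.3 is optimal in $d^*$ and $\rho_f$. Finally, the lower bound relies on RAFW forgetting the atoms it drops, so it does not apply to variants that store them.

## References

1. J. Bolte, A. Daniilidis, O. Ley, L. Mazet. Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity. *Trans. AMS*, 2010.
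2. G. Braun, S. Pokutta, D. Zink. Lazifying conditional gradient algorithms. *ICML*, 2017.
3. J. Diakonikolas, A. Carderera, S. Pokutta. Locally accelerated conditional gradients. *AISTATS*, 2020.
4. E. Frandi, R. Ñanculef, S. Lodi, C. Sartori, J. Suykens. Fast and scalable lasso via stochastic Frank-Wolfe methods with a convergence guarantee. *Machine Learning*, 2016.
5. M. Frank, P. Wolfe. An algorithm for quadratic programming. *Naval Res. Logist. Quart.*, 1956.
6. S. Fujishige, T. Kitahara, L. Végh. An update-and-stabilize framework for the minimum-norm-point problem. arXiv:2211.02560.
7. D. Garber. Revisiting Frank-Wolfe for polytopes: strict complementarity and sparsity. *NeurIPS*, 2020.
8. D. Garber, O. Meshi. Linear-memory and decomposition-invariant linearly convergent conditional gradient algorithm for structured polytopes. *NIPS*, 2016.
9. J. Guélat, P. Marcotte. Some comments on Wolfe's 'away step'. *Math. Program.*, 1986.
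10. D. Gutman, J. Peña. The condition of a function relative to a polytope. arXiv:1802.00271.
11. M. Jaggi. Convex optimization without projection steps. arXiv:1108.1170.
12. T. Kerdreux, F. Pedregosa, A. d'Aspremont. Frank-Wolfe with subsampling oracle. *ICML*, 2018. arXiv:1803.07348.
13. S. Lacoste-Julien, M. Jaggi. On the global linear convergence of Frank-Wolfe optimization variants. *NIPS*, 2015. arXiv:1511.05932.
14. R. Mazumder, H. Wang. A cyclic coordinate descent method for convex optimization on polytopes. arXiv:2303.07642.
15. Yu. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM J. Optim.*, 2012.
16. J. Peña, D. Rodríguez. Polytope conditioning and linear convergence of the Frank-Wolfe algorithm. *Math. Oper. Res.*, 2019.
17. P.-L. Poirion, S. Pokutta, A. Takeda. Random-subspace Frank-Wolfe over strongly convex sets. arXiv:2605.24819.
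18. É. Tardos. A strongly polynomial algorithm to solve combinatorial linear programs. *Oper. Res.*, 1986.
19. J. Zhao. Pyramidal width can increase under vertex insertion. arXiv:2607.29555.

---

**Appendix notations.** $\mathbf E_t$ is the expectation given the samples of steps $0,\dots,t-1$. We write $\Delta_t=h_t-h_{t+1}\ge0$ and $u_t=\langle r_t,d_t\rangle$. The variable $z_t$ is $1$ if step $t$ is good and $0$ otherwise. For $g\ge0$ we define the nondecreasing function
$$\Psi(g)=\max_{\gamma\in[0,1]}\tfrac12(\gamma g-C\gamma^2)\ \ge\ \min\{g^2/(8C),\,g/4\}.$$

## Appendix A. Proof of the rates in expectation

The first lemma is standard [12, 13].

**Lemma 1.** *(a) We have $u_t\ge g_t/2$, and a good step satisfies $\Delta_t\ge\Psi(g_t)$. (b) At least $(K-|\mathcal S_t|)/2$ of the steps $t,\dots,t+K-1$ are good. (c) Under (4), $\Psi(\tilde g_t)\ge\rho_fh_t$.*

**Proof.** (a) The slopes of the two candidate directions sum to $g_t$, and the larger one is chosen. In a good step, either $\gamma_{\max}\ge1$, or $\gamma_t<\gamma_{\max}$ and by convexity $\gamma_t$ is a minimizer over $[0,\infty)$. In both cases $f(x_{t+1})\le f(x_t+\gamma d_t)$ for all $\gamma\in[0,1]$, and (3) applies.

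(b) A bad step removes an atom, and a good step adds at most one.

(c) Combine (4) with $\tilde g_t\ge h_t$, which follows from convexity. ∎

Whether a step is good depends on the sample. The next lemma shows that this dependence is favorable, which saves one factor $\eta$ in the argument of [12].

**Lemma 2.** *Let $\lambda\in(0,1)$ and suppose that $\mathbf E_t\Psi(g_t)\ge\lambda h_t$ for all $t$. Then $h_t(1-\lambda)^{-(z_0+\dots+z_{t-1})}$ is a supermartingale, and*
$$\mathbf E_th_{t+i}\le(1-\lambda)^{(i-|\mathcal S_t|)/2}h_t\qquad\text{for all }i\ge0.$$

**Proof.** The past determines $v_t$, and also whether an away step from $x_t$ would be bad. A FW step is taken exactly when $g_t\ge2\langle r_t,x_t-v_t\rangle$. Hence, given the past, $z_t$ is a nondecreasing function of $g_t$.

Two nondecreasing functions of one random variable have nonnegative covariance. So $\mathbf E_t[z_t\Psi(g_t)]\ge\lambda h_t\mathbf E_tz_t$, and Lemma 1(a) gives
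$$\mathbf E_t\big[(1-\lambda)^{-z_t}h_{t+1}\big]\le h_t\,\mathbf E_t[1-z_t]+\frac{\mathbf E_t[z_t(h_t-\Psi(g_t))]}{1-\lambda}\le h_t .$$
The second claim follows from Lemma 1(b). ∎

**Proof of Theorem 2.1.** Each atom belongs to $\mathcal S_t\cup\mathcal A_t$ with conditional probability at least $\eta$. Thus $g_t=\tilde g_t$ with conditional probability at least $\eta$. By Lemma 1(c), Lemma 2 applies with $\lambda=\eta\rho_f$. ∎

**Proof of Theorem 4.1.** Inequality (3) holds with $C=4L$, and we define $\Psi$ with this value. Let $\mathcal K=\{\operatorname{sign}(x_i^*)e_i:x^*_i\ne0\}$. The weights $\alpha^*_a=\langle a,x^*\rangle$ on $\mathcal K$, and zero elsewhere, represent $x^*$.

For $a\in\mathcal K$, put $c_a=(\alpha^*_a-\alpha^t_a)_+\le1$ and $y_a=\langle r_t,a-v_t\rangle_+$. Since $\alpha_a^t\ge\langle a,x_t\rangle$,
$$\sum_{a\in\mathcal K}c_a^2\le\|x^*-x_t\|^2\le2h_t/m .$$
An atom with $\alpha^*_a<\alpha^t_a$ is active, so it has $\langle r_t,a-v_t\rangle\ge0$. Therefore
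$$h_t\le\sum_{a\in\mathcal A}(\alpha_a^*-\alpha_a^t)\langle r_t,a-v_t\rangle\le\sum_{a\in\mathcal K}c_ay_a .$$
Choosing $\gamma=\theta c_a$ with $\theta=m/(4C)$ in the definition of $\Psi(y_a)$ gives
$$\sum_{a\in\mathcal K}\Psi(y_a)\ge\frac{\theta h_t}2-\frac{C\theta^2h_t}m=\frac{mh_t}{64L}.$$

Generate $\mathcal A_t$ as the first inactive atoms in a uniform random ordering of $\mathcal A$. The set $\mathcal U$ of the first $p$ atoms of this ordering lies in $\mathcal S_t\cup\mathcal A_t$. So $\Psi(g_t)$ is at least the average of $\Psi(y_a)$ over $\mathcal K\cap\mathcal U$, when this set is nonempty.

Each $a\in\mathcal K$ lies in $\mathcal U$ with probability $\eta$. Given this event, $|\mathcal K\cap\mathcal U|$ has mean at most $1+(k-1)\eta$. By Jensen's inequality,
$$\mathbf E_t\Psi(g_t)\ge\frac\eta{1+(k-1)\eta}\sum_{a\in\mathcal K}\Psi(y_a).$$
Lemma 2 concludes the proof. ∎

## Appendix B. Proof of the rates independent of the sampling ratio

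**Notations.** Until the last paragraph of this appendix, $f$ is $L$-smooth and $m$-strongly convex. Define
$$\nu=m\delta^2,\qquad H=\max\{C,h_0\},\qquad\xi=\frac\nu H\Big(\frac{\rho_f}{480\,n}\Big)^2<\frac1{20}.$$
The mass moved at step $t$ is $\sigma_t=\frac12\|\alpha^{t+1}-\alpha^t\|_1\le\gamma_t$, and $\Sigma_t=\sum_{i\ge t}\sigma_i$. The *permanent* atoms at time $t$ are
$$\mathcal P_t=\{a\in\mathcal A:\ \inf_{i\ge t}\alpha^i_a>0\}.$$
These sets depend on the future. They satisfy $\mathcal P_t\subseteq\mathcal P_{t+1}$ and $\mathcal P_t\subseteq\mathcal S_t$.

**Structure of the proof.** Lemmas 3 and 4 bound the length of a step. Lemma 5 shows when a set of atoms is likely to contain a permanent one. Each main proof then charges the unproductive steps to the growth of $\mathcal P_t$.

### B.1 Lemmas

**Lemma 3.** *Every step satisfies $\sigma_t\le\sqrt{2\Delta_t/\nu}$.*

**Proof.** Let $d_t=\pm(a-x_t)$, where $a$ is the atom used by the step. Then $\sigma_t=\gamma_t(1-\alpha^t_a)$. Also $a-x_t=(1-\alpha_a^t)(a-y)$ for some $y\in\operatorname{conv}(\mathcal A\setminus\{a\})$, so $\|x_{t+1}-x_t\|\ge\delta\sigma_t$. Since $x_{t+1}$ minimizes $f$ on $[x_t,x_{t+1}]$, we have $\Delta_t\ge\frac m2\|x_{t+1}-x_t\|^2$. ∎

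**Lemma 4.** *Suppose that $\gamma\mapsto f(x_t+\gamma d_t)$ is $q$-strongly convex and $\chi q$-smooth on $[0,\gamma_t]$, with $q\ge0$ and $\chi\ge1$. Then $\gamma_tu_t\le2\sqrt\chi\,\Delta_t$.*

**Proof.** If $\chi q\gamma_t\le u_t$, smoothness gives $\Delta_t\ge\gamma_tu_t/2$. Otherwise, comparison with the step $u_t/(\chi q)<\gamma_t$ gives $\Delta_t\ge u_t^2/(2\chi q)$. Strong convexity gives $\Delta_t\ge q\gamma_t^2/2$. Take the geometric mean of these two bounds. ∎

**Lemma 5.** *Let $\tau$ be a finite stopping time, and let $\bar h>0$ and $\mathcal B\subseteq\mathcal A$ be determined by the past at time $\tau$. On the event*
$$h_\tau\le\xi\bar h\qquad\text{and}\qquad\sum_{a\in\mathcal B}\alpha_a^\tau\ge\tfrac1{30}\sqrt{\bar h/H},$$
*the conditional probability that $\mathcal B\cap\mathcal P_\tau\ne\emptyset$ is at least $1/2$.*

**Proof.** Use $\sigma_i\le\sqrt{2h_i/\nu}$. Bound the first $n$ terms of $\Sigma_\tau$ by monotonicity of $h$. Bound the others by Jensen's inequality and Lemma 2 with $\lambda=\eta\rho_f\ge\rho_f/n$. This gives
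$$\mathbf E_\tau\Sigma_\tau\le\sqrt{\frac{2h_\tau}\nu}\Big(n+\sum_{j\ge0}(1-\lambda)^{j/4}\Big)\le\sqrt{\frac{2h_\tau}\nu}\Big(n+\frac4\lambda\Big)\le\frac{8n}{\rho_f}\sqrt{\frac{h_\tau}\nu}\le\frac1{60}\sqrt{\frac{\bar h}H}.$$
By Markov's inequality, $\Sigma_\tau<\sum_{a\in\mathcal B}\alpha_a^\tau$ with conditional probability at least $1/2$. On every trajectory,
$$\sum_{a\in\mathcal B}\Big(\alpha_a^\tau-\inf_{i\ge\tau}\alpha_a^i\Big)\le\sum_{i\ge\tau}\sum_{a\in\mathcal A}(\alpha^i_a-\alpha_a^{i+1})_+=\Sigma_\tau .$$
So in that case one of the infima is positive. ∎

### B.2 Main proofs

**Proof of Theorem 2.2.** We fix $\chi$ and $\epsilon_0>0$ such that Lemma 4 applies whenever $h_t\le\epsilon_0$. In general, take $\chi=\kappa$ and $\epsilon_0=\infty$. If $f$ is $C^2$, take $\chi=1.01$ and $\epsilon_0$ small. This is valid because $[x_t,x_{t+1}]$ lies in $\{x\in\mathcal M:h(x)\le\epsilon_0\}$, where the Hessian is as close as we wish to $\nabla^2f(x^*)\succ0$.

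**First part.** *Progress outside slow times.* Let $V_t=\min\{1,\sqrt{32\chi h_t/\mu}\}$. Call $t$ *slow* if $0<h_t\le\epsilon_0$ and $\ell_tV_t<0.9\,h_t$.

If $h_t\le\epsilon_0$ and $t$ is not slow, then $\ell_t\ge0.9h_t$ and $\ell_t^2\ge0.81\mu h_t/(32\chi)$. Hence
$$\Psi(g_t)\ge\Psi(\ell_t)\ge\frac{0.81}{64\chi}\rho_fh_t\ge\bar\rho h_t .$$
Let $N$ count the times that are slow or have $h_t>\epsilon_0$. Lemma 1(a,b) gives (2). The number of times with $h_t>\epsilon_0$ has finite expectation, by Theorem 2.1 and Markov's inequality. It remains to count the slow times.

**Second part.** *Mass on new atoms.* Let $t$ be slow. Put $K=n+\lceil2\rho_f^{-1}\log(1/\xi)\rceil$ and $\tau=t+K$. With conditional probability at least $\eta^K$, we have $g_i=\tilde g_i$ for all $t\le i<\tau$. We work on this event. Lemma 1 then gives $h_\tau\le\xi h_t$.

For these $i$, (4) gives $u_i\ge\frac12\sqrt{2\mu h_i}$. If $h_i>0$, Lemma 4 yields
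$$\gamma_i\le\frac{4\sqrt\chi\,\Delta_i}{\sqrt{2\mu h_i}}\le\sqrt{32\chi/\mu}\,\big(\sqrt{h_i}-\sqrt{h_{i+1}}\big).$$
If $h_i=0$, then $\gamma_i=0$. Summing, we obtain $\frac12\|\alpha^\tau-\alpha^t\|_1\le V_t$.

Let $b_a=\langle r_t,a-x_t\rangle$, $G=\max_{a\in\mathcal A}b_a$ and $\omega=\sum_{a\notin\mathcal S_t}\alpha_a^\tau$. On $\mathcal S_t$, the values $b_a$ lie in an interval $[b_-,b_+]$ that contains zero and has length $\ell_t$. The total increase and the total decrease of the weights are each at most $V_t$. By convexity,
$$0.95\,h_t\le h_t-h_\tau\le\sum_a(\alpha_a^\tau-\alpha_a^t)b_a\le b_+V_t-b_-V_t+G\omega<0.9\,h_t+G\omega .$$
Apply (3) to a step of size $\gamma=\sqrt{h_t/H}\le1$ toward a best atom. This gives $G\le h_t/\gamma+C\gamma/2\le\frac32\sqrt{Hh_t}$. Therefore $\omega\ge\frac1{30}\sqrt{h_t/H}$.

**Last part.** *Counting.* Apply Lemma 5 with $\bar h=h_t$ and $\mathcal B=\mathcal A\setminus\mathcal S_t$. With further conditional probability at least $1/2$, the set $\mathcal P_\tau$ contains an atom outside $\mathcal S_t\supseteq\mathcal P_t$. Thus, for every $t$,
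$$\tfrac12\eta^K\,\mathbb P(t\text{ is slow})\le\mathbb E\big[|\mathcal P_{t+K}|-|\mathcal P_t|\big].$$
The right-hand sides telescope to a sum of at most $nK$. So the expected number of slow times is at most $2nK\eta^{-K}$. ∎

**Proof of Theorem 2.3.** Call $t$ *stalled* if $h(y)>h_t/2$ for all $y\in\mathcal M\cap\operatorname{aff}\mathcal S_t$. This implies $h_t>0$.

**First part.** Suppose that $t$ is not stalled, and take $y$ in this set with $h(y)\le h_t/2$. Let $r$ be the projection of $r_t$ onto $\operatorname{span}(\mathcal S_t-\mathcal S_t)$. Then $\ell_t\ge w\|r\|$, and
$$h_t/2\le\langle r,y-x_t\rangle-\tfrac m2\|y-x_t\|^2\le\min\{\|r\|^2/(2m),\,D\|r\|\}.$$
Since $w\le D$,
$$\Psi(\ell_t)\ge\min\Big\{\frac{mw^2}{8LD^2},\frac w{8D}\Big\}h_t=\frac{\rho_w}2h_t .$$
So (2) holds with $N$ equal to the number of good steps taken at stalled times.

**Second part.** Let $t_1<t_2<\cdots$ be the indices of the good steps, and put $K=\lceil(\eta\rho_f)^{-1}\log(2/\xi)\rceil$. Fix $j$, and write $t=t_j$ and $\tau=t_{j+K}+1$. Both $t+1$ and $\tau$ are stopping times, and they are bounded by Lemma 1(b).

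Condition on the past at time $t+1$, and suppose that $t$ is stalled. Optional stopping in Lemma 2 gives $\mathbf E_{t+1}h_\tau\le(1-\eta\rho_f)^Kh_t\le\xi h_t/2$. Hence $h_\tau\le\xi h_t$ with conditional probability at least $1/2$. We work on this event.

Let $\omega$ be the mass of $\alpha^\tau$ on $\mathcal B=\mathcal A\setminus\operatorname{aff}\mathcal S_t$. We claim that $\omega\ge\frac12\sqrt{h_t/H}$. This is clear if $\omega\ge1/2$. Otherwise, write $x_\tau=(1-\omega)y+\omega z$ with $y\in\mathcal M\cap\operatorname{aff}\mathcal S_t$ and $z\in\mathcal M$. Then $y=x_\tau+\omega(y-z)$, and the point $y'=x_\tau-\omega(y-z)=(1-2\omega)y+2\omega z$ is feasible. Adding (3) for these two points gives
$$h_t/2<h(y)+h(y')\le2h_\tau+C\omega^2\le h_t/10+C\omega^2,$$
which proves the claim. By Lemma 5, $\mathcal P_\tau$ meets $\mathcal B$ with further conditional probability at least $1/2$.

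**Last part.** Let $\Phi_t=1+\dim\operatorname{aff}\mathcal P_t$, with $\Phi_t=0$ if $\mathcal P_t$ is empty. We have shown that
$$\tfrac14\,\mathbb P(t_j\text{ is stalled})\le\mathbb E\big[\Phi_{t_{j+K+1}}-\Phi_{t_j}\big].$$
By Theorem 2.1 and monotonicity, $h_t\to0$ almost surely. Any limit point of the weights then represents $x^*$ and is positive on $\mathcal P_t$. So $\mathcal P_t$ lies in the smallest face containing $x^*$, and $\Phi_t\le d^*+1$. Summing over $j$,
$$\mathbb E[N]\le4(K+1)(d^*+1)\le\frac{8(d^*+1)}{\eta\rho_f}\log\frac2\xi .$$
Finally, $1/\rho_f\le4H/\nu$ implies $2/\xi\le(200\,nH/\nu)^3$. ∎

**Proof of Theorem 2.4.** Lemmas 1 and 2 and Theorem 2.1 use only convexity, (3) and (4), so they remain valid.

For $x\in\mathcal M$, write $\Lambda(x)=\langle\nabla f(x^*),x-x^*\rangle\ge0$. Then
$$\Lambda(x)+\tfrac m2\|B(x-x^*)\|^2\le h(x)\le\Lambda(x)+\tfrac L2\|B(x-x^*)\|^2.$$
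In particular, $Bx$ is close to $Bx^*$ on small sublevel sets. So Lemma 4 applies with the same choices of $\chi$ as before.

We need a substitute for Lemma 3. Define the seminorm $|y|=\|By\|+|\langle\nabla f(x^*),y\rangle|$. The lower bound on $h$ gives $|x_t-x^*|\le c\sqrt{h_t}$, with $c=\sqrt{h_0}+\sqrt{2/m}$. The upper bound gives some $\beta>0$ such that $|a-x^*|\ge\beta$ for every non-optimal atom $a$.

Consider a step that uses a non-optimal atom.

- If $c\sqrt{h_t}\ge\beta/2$, then $\sigma_t\le1\le2c\sqrt{h_t}/\beta$.
- Otherwise $|d_t|\ge\beta/2$. Since $\gamma_t|d_t|=|x_{t+1}-x_t|\le2c\sqrt{h_t}$, we get $\sigma_t\le4c\sqrt{h_t}/\beta$.

When $h_t>0$, an optimal atom has $\langle r_t,a-x_t\rangle>0$, so it is not the away atom. A FW step toward it gives $h_{t+1}=0$. Hence, for some constant $\nu\in(0,H]$, we have $\sigma_t\le\sqrt{2h_t/\nu}$ whenever $h_{t+1}>0$.

Define $\xi$ with this $\nu$. Restrict the sum defining $\Sigma_t$ to the indices with $h_{i+1}>0$. Restrict the infimum defining $\mathcal P_t$ to those with $h_i>0$, so that $\mathcal P_t=\mathcal A$ if $h_t=0$. Lemma 5 is then trivial when $h_\tau=0$, and its proof is unchanged otherwise. The sets $\mathcal P_t$ still increase, and $\mathcal P_t\subseteq\mathcal S_t$ at slow times. The proof of Theorem 2.2 now applies as written. ∎

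## Appendix C. Proof of the lower bound

Fix an integer $k\ge1$ with $(k+1)\varepsilon>J$. For a large integer $d'$, put
$$n=2^{d'}+k+6,\qquad\eta=1/n,\qquad\beta=\eta^{(1-\varepsilon)/2},\qquad T_{\max}=\lfloor\eta^{-J}\rfloor .$$
All constants below, including those in $O(\cdot)$ and $\Omega(\cdot)$, are independent of $d'$.

### C.1 Construction

Choose a simplex in $\mathbb R^k\times\mathbb R$ with the origin in its interior and with vertices $(b_i,\zeta_i)$, $1\le i\le k+2$. After a small perturbation, any $k$ of the $b_i$ are linearly independent. For each set $I$ of $k$ indices, let $u_I$ satisfy $\langle u_I,b_i\rangle=1$ for all $i\in I$. Let $I_0,I_1,\dots$ list these sets periodically.

**Objective.** Write $x=(x',y,z)\in\mathbb R^2\times\mathbb R^k\times\mathbb R$. Let $\psi$ be a smooth function that equals $1$ on $[1/32,1]$ and vanishes outside $[1/64,2]$. With $R_j=256^{-j}\beta$ and $j_{\max}=T_{\max}+\binom{k+2}2$, define
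$$F(x)=\tfrac12\|x\|^2+c_0\sum_{j=0}^{j_{\max}}R_j\,\psi(\|x\|/R_j)\,\langle u_{I_j},y\rangle .$$
The summands have disjoint supports. Each has the form $R_j^2\phi(x/R_j)$, where $\phi$ belongs to a fixed finite family of smooth compactly supported functions. We can therefore fix $c_0>0$ such that $\|\nabla^2F-\mathrm{Id}\|\le1/2$. It follows that
$$\|\nabla F(x)-x\|\le\tfrac12\|x\|,\qquad\tfrac14\|x\|^2\le F(x)\le\tfrac34\|x\|^2.\tag{6}$$
Next, multiply all $\zeta_i$ by a small positive constant, so that
$$|\zeta_i|\le c_0/2,\qquad\Big|\sum_{i\in I}\alpha_i\zeta_i\Big|\le\Big\|\sum_{i\in I}\alpha_ib_i\Big\|\quad\text{for all }I\text{ and all }\alpha\in\mathbb R^I.\tag{7}$$

**Domain.** Let $Q$ be the hull of the *base* atoms $q_{1,2}=(\pm e_1,0,\beta)$ and $q_{3,4}=(\pm e_2,0,-\beta)$, and of the *shortcut* atoms $a_i=(0,b_i,\zeta_i)$.

Add coordinates $(x'',\lambda)\in\mathbb R^{d'}\times\mathbb R$, and embed each of these atoms $q$ as $(q,0,0)$. The remaining atoms of $\mathcal M$ are the *dummy* atoms $(0,x'',1)$ with $x''\in\{0,1\}^{d'}$. Set
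$$f(x,x'',\lambda)=F(x)+\tfrac12\|x''\|^2+\tfrac12(\lambda+1)^2 .$$
Then $\kappa\le3$. The solution is the origin, which is the barycenter of the base atoms. The initial weights are $9/32$ on each of $q_1,q_2$ and $7/32$ on each of $q_3,q_4$.

**Conditioning.** At $\beta=0$, the polytope $Q$ is the free sum of a square and a simplex. It is simplicial and has $k+6$ vertices. So for small $\beta$ its face lattice is unchanged, and its facet hyperplanes vary continuously.

For each facet, take an affine function that vanishes on it and is at least $1$ at the other vertices. Sum these functions over the facets containing a given face, which may be empty or all of $Q$. The sum $\phi_1$ vanishes on that face, is at least $1$ at the other vertices, and has coefficients $O(1)$. The same construction for a face of the cube gives a function $\phi_2$ whose coefficient vector has norm $O(d')$.

A face of $\mathcal M$ meets the layers $\lambda=0$ and $\lambda=1$ in a face of $Q$ and a face of the cube. The corresponding function
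$$\phi_1(x)-\lambda\phi_1(0)+\phi_2(x'')-(1-\lambda)\phi_2(0)$$
vanishes on that face of $\mathcal M$, is at least $1$ at every other atom, and is $O(d')$-Lipschitz. Hence $\delta(Q)=\Omega(1)$ and $\delta(\mathcal M)=\Omega(1/d')$. Since $D^2=O(d')$, (5) gives $\rho_f=\Omega(1/\log^3n)$.

### C.2 Lemmas

Let $\theta=\alpha_{q_1}+\alpha_{q_2}-\alpha_{q_3}-\alpha_{q_4}$, so that $\theta_0=1/8$ and $\|x_0\|=\beta\theta_0$. Call a weight vector *regular* if $\theta>0$ and its support consists of the four base atoms and at most $k$ shortcuts.

In a regular state, $\langle\nabla f,\cdot\rangle$ equals $1$ at every dummy and is nonpositive at some base atom. So no dummy is selected, and the step is a step for $F$ over $Q$. Lemma 1(a) and Lemma 3 thus apply with the constants of $(F,Q)$, which are bounded above and away from zero.

**Lemma 6.** *There is a constant $c_1>0$ such that every regular state, with local gap $\ell$, satisfies:*

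*(i) $\beta\theta/2\le\|x\|\le4\beta\theta+c_1\ell$;*

*(ii) $\ell=\Omega(\beta\|x\|)$;*

*(iii) if $j\le j_{\max}$, $\|x\|\in[R_j/32,R_j]$, and the indices of the active shortcuts form a nonempty subset of $I_j$, then $\ell\ge c_0\|x\|/2$.*

**Proof.** Write $\alpha_i$ for the weight of $a_i$. Then $x=\frac\theta2(q_1+q_2)+\bar x$, where the first term equals $(0,0,\beta\theta)$ and
$$\bar x=\tfrac{x'_1}2(q_1-q_2)+\tfrac{x'_2}2(q_3-q_4)+\sum_i\alpha_ia_i .$$
By (7), $\beta\theta\le|z|+\|y\|\le2\|x\|$.

The origin lies in the hull of the active atoms, so $|\langle\nabla F(x),a\rangle|\le\ell$ for every active $a$. The active $b_i$ are linearly independent, so $|x_1'|+|x_2'|+\sum_i\alpha_i\le\frac{c_1}2\|\bar x\|$ for a constant $c_1$. Together with (6), this gives
$$\|\bar x\|\big(\|\bar x\|-\beta\theta-\tfrac12\|x\|\big)\le\langle\nabla F(x),\bar x\rangle\le\tfrac{c_1}2\ell\|\bar x\| .$$
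Since $\|x\|\le\|\bar x\|+\beta\theta$, (i) follows.

For (ii), note that
$$\tfrac12\|x\|^2\le\langle\nabla F(x),x\rangle\le\ell\big(\theta+\tfrac{c_1}2\|\bar x\|\big)=O(\ell\|x\|/\beta).$$

In case (iii), $\nabla F(x)=x+c_0R_j(0,u_{I_j},0)$. Since $\sum_i\alpha_i\langle y,b_i\rangle=\|y\|^2$, some active shortcut has $\langle y,b_i\rangle\ge0$. For this shortcut, (7) gives
$$\ell\ge\langle\nabla F(x),a_i\rangle\ge z\zeta_i+c_0R_j\ge c_0R_j/2\ge c_0\|x\|/2 .\qquad∎$$

Call a regular state *quiet* if $\ell\le\min\{1/(2c_1),c_0/4\}\,\|x\|$. By (i), a quiet state has $\|x\|\le8\beta\theta$.

A good step from a regular state that is not quiet reduces $h$ by a constant factor. By Lemma 1(b) and (6), there is a constant $K_0$ such that $K_0$ consecutive steps from such states divide $\|x\|$ by at least $200$.

Let $T^*$ be the first time at which $k+1$ shortcuts are active.

**Lemma 7.** *Let $d'$ be large and $t<T^*$. The state at time $t$ is regular, $\theta_t<1/2$, and $\|x_t\|\le30\beta\theta_t$. If $t\ge K_0$, one of the times $t-K_0,\dots,t-1$ is quiet. Moreover,*
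$$|\theta_{i+1}/\theta_i-1|=O\big(\beta\sqrt{\Delta_i/h_i}\big)=O(\beta)\qquad\text{for all }i<t.\tag{8}$$

**Proof.** We use induction on $t$; the case $t=0$ is clear. For $i<t$, Lemma 3 gives $|\theta_{i+1}-\theta_i|\le2\sigma_i=O(\sqrt{\Delta_i})$. The induction hypothesis gives $0<\sqrt{h_i}\le30\beta\theta_i$. This proves (8). In particular $\theta_t>0$, and $\theta$ varies by a factor of at most $2$ over $K_0$ steps.

At time $t$, no dummy and at most $k$ shortcuts are active. By (7), (6) and monotonicity of $h$,
$$\beta\theta_t\le2\|x_t\|\le2\sqrt3\,\|x_0\|,$$
so $\theta_t<1/2$. The differences $\alpha_{q_1}-\alpha_{q_2}$ and $\alpha_{q_3}-\alpha_{q_4}$, and the total weight of the shortcuts, are $O(\|x_t\|)=O(\beta)$. Each base weight is therefore at least $1/8-O(\beta)$, and the state is regular.

Suppose that $t\ge K_0$ and that none of the previous $K_0$ times is quiet. Then $\|x_t\|\le30\beta\theta_{t-K_0}/200\le0.3\,\beta\theta_t$, which contradicts (i).

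So in all cases there is an $i$ with $t-K_0\le i<t$ that is quiet or equal to $0$. Then $\|x_t\|\le\sqrt3\|x_i\|\le8\sqrt3\,\beta\theta_i\le30\beta\theta_t$. ∎

Before time $T^*$, the value $h_t$ is therefore within constant factors of $(\beta\theta_t)^2$.

**Lemma 8.** *There is an integer $W=O(\beta^{-2})$ with the following property. Suppose that $t\le T_{\max}$, that $t+W<T^*$, and that no shortcut is sampled in steps $t,\dots,t+W-1$. Then at some time in $[t,t+W]$ no shortcut is active.*

**Proof.** During this interval, the indices of the active shortcuts stay in one set $I$ of size $k$. Let $j$ be the first index with $I_j=I$ and $R_j/8<\beta\theta_t$. By periodicity and $\beta\theta_t<R_0$, we have $R_j=\Omega(\beta\theta_t)$. By (8), $\theta_t\ge2^{-t}/8$, so $j\le j_{\max}$.

By (ii), each good step multiplies $h$ by at most $1-\Omega(\beta^2)$. Taking $W$ to be a large constant multiple of $\beta^{-2}$, we get $\beta\theta_{t+W}<R_j/16$.

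By (8), $\beta\theta$ then spends $\Omega(1/\beta)$ consecutive times in $[R_j/16,R_j/8]$. By Lemma 7, one of these times is quiet. At that time $\|x\|\in[R_j/32,R_j]$ and $\ell<c_0\|x\|/2$. By (iii), no shortcut is active. ∎

### C.3 Main proof

**First part.** *Progress is slow before $T^*$.* Let $T<T^*$ and $X=\log(h_0/h_T)$. Then $\sum_{i<T}\Delta_i/h_i\le X$. By (8) and the Cauchy-Schwarz inequality,
$$X\le O(1)+2\log(\theta_0/\theta_T)\le O(1)+O\big(\beta\sqrt{TX}\big).$$
Hence $X=O(1+\beta^2T)=O(1+\eta^{1-\varepsilon}T)$, which is the claimed bound.

**Last part.** *With high probability, $T^*>T_{\max}$.* Before $T^*$ all dummies are inactive. So each step samples a shortcut with conditional probability at most $(k+2)2^{-d'}=O(\eta)$.

Put $W'=(k+1)W+1$. Let $\mathcal E$ be the event that some window of $W'$ consecutive steps, starting at or before $T_{\max}$, contains $k+1$ steps that precede $T^*$ and sample a shortcut. A union bound gives
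$$\mathbb P(\mathcal E)\le(T_{\max}+1)\,O(W'\eta)^{k+1}=O\big(\eta^{(k+1)\varepsilon-J}\big)\to0 .$$

Suppose that $\mathcal E$ fails and $T^*\le T_{\max}$. If $T^*<W'$, at most $k$ shortcuts are sampled before $T^*$, which is impossible.

Otherwise, consider the $W'$ steps preceding $T^*$. At most $k$ of them sample a shortcut. Split the first $(k+1)W$ of these steps into $k+1$ blocks of length $W$. One block samples no shortcut, so by Lemma 8 it contains a time at which no shortcut is active. At most $k$ shortcuts are sampled between that time and $T^*$. This contradicts the definition of $T^*$, and proves Theorem 3.1. ∎
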